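\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\br}{\bm{r}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bd}{\bm{d}}
\newcommand{\pibar}{{\overline{\pi}}}

\title{Successor Feature Errors as Reward Errors\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that compresses its state space needs to know how much accuracy its value predictions lose.
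Lehnert and Littman (2018) bounded this loss by the errors with which the features predict one-step rewards and Successor Features.
Their proof recovers an error bound for the transition model and then propagates it through a recursion.
This paper derives the same bound, with the same constants, from one identity: the predicted action-values are exact action-values of the original process for a slightly different reward.
The identity also gives a sharper bound for policies close to the one used in training.
Further, we make explicit a convention on policies that the original proof relies on, show that the bound is false without it, and give versions that hold for every policy.
\end{abstract}

In Reinforcement Learning (RL), an agent judges a policy by the discounted reward it is expected to collect.
When there are many states, the agent may describe each by a short feature vector and make its predictions with a model of these features.
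Such a model can be fitted with Successor Features (SFs), the expected discounted sums of future feature vectors \citep{dayan1993,barreto2017}.

SFs belong to one fixed policy, so it is not evident that fitting them helps to evaluate others.
The main theorem of \citet[Theorem~2]{lehnert2018} says that it does: small reward and SF errors imply small action-value errors.
Its proof treats the feature model as a process with incorrect transitions and estimates how these transitions affect values.

In this paper we leave the transitions as they are and move all of the error into the reward.
After fixing what it means to evaluate a policy in feature space (Section~\ref{sec:models}), we obtain the theorem by multiplying the SF residual with a single vector (Section~\ref{sec:main}).
The proof takes a few lines and needs no lemma.
The same identity also covers the policies that a feature model cannot evaluate (Section~\ref{sec:all}).

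\section{Feature Models}\label{sec:models}

Fix a finite \emph{Markov Decision Process (MDP)} $M=\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with $\gamma\in[0,1)$, transition matrices $\bP^a$, and expected reward vectors $\br^a$.
For a matrix, $\norm{\cdot}$ is the operator norm induced by the maximum norm, that is, the largest absolute row sum.
A policy $\pi$ is written as the matrices $\bPi^a=\operatorname{diag}\{\pi(s,a)\}_s$, and its action-values solve the Bellman equations
\begin{equation}
\bq^a=\br^a+\gamma\bP^a\bv,\qquad \bv=\sum_b\bPi^b\bq^b. \label{eq:bellman}
\end{equation}
Whatever the rewards are, repeated substitution shows that the only solution is
\begin{equation}
\bq^a(s)=\mathbb E_{s,a}\sum_{t\ge0}\gamma^t\,\br^{a_t}(s_t), \label{eq:return}
\end{equation}
where $\mathbb E_{s,a}$ averages over trajectories of $M$ that start with $(s_0,a_0)=(s,a)$ and then follow $\pi$.

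A \emph{feature model} consists of a real $|\mathcal S|\times n$ matrix $\bPhi$, vectors $\br_\phi^a\in\mathbb R^n$, and real $n\times n$ matrices $\bP_\phi^a$ with $\norm{\bP_\phi^a}\le1$.
We write $\norm{\br_\phi}=\max_a\norm{\br_\phi^a}$.
A \emph{feature policy} $\mu$ assigns an action distribution $\mu(i,\cdot)$ to each feature $i$.
A superscript $\mu$ means that row $i$ is averaged over actions with the weights $\mu(i,\cdot)$, so $\norm{\bP_\phi^\mu}\le1$ and $\norm{\br_\phi^\mu}\le\norm{\br_\phi}$.

The SFs of the model are taken under a fixed feature policy $\pibar$, such as uniform action selection:\footnote{Defining $\bF^\pibar$ as the $\pibar$-average of the $\bF^a$ gives the same matrix. Averaging the second equation yields $\bF^\pibar=\bI+\gamma\bP_\phi^\pibar\bF^\pibar$, whose only solution is the series.}
\begin{equation}
\bF^\pibar=\sum_{t\ge0}(\gamma\bP_\phi^\pibar)^t,\qquad \bF^a=\bI+\gamma\bP_\phi^a\bF^\pibar. \label{eq:sf}
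\end{equation}
How well they fit $M$ is measured by the \emph{SF residual}
\begin{equation}
\bE^a=\bPhi+\gamma\bP^a\bPhi\bF^\pibar-\bPhi\bF^a. \label{eq:residual}
\end{equation}

\subsection{Evaluating Policies in Feature Space}

Running a feature policy $\mu$ in the model produces the values
\begin{equation}
\bv_\phi=\sum_{t\ge0}(\gamma\bP_\phi^\mu)^t\br_\phi^\mu,\qquad \bq_\phi^a=\br_\phi^a+\gamma\bP_\phi^a\bv_\phi. \label{eq:values}
\end{equation}
These are \emph{feature values of the policy $\pi$} if the predicted state value is the $\pi$-average of the predicted action-values:
\begin{equation}
\bPhi\bv_\phi=\sum_b\bPi^b\bPhi\bq_\phi^b. \label{eq:eval}
\end{equation}
Because $\bv_\phi(i)=\sum_b\mu(i,b)\bq_\phi^b(i)$, equation~\eqref{eq:eval} holds whenever $\mu$ and $\pi$ describe the same behaviour, in the sense that $\mu(i,\cdot)=\pi(s,\cdot)$ wherever $\bPhi(s,i)\ne0$.
This includes every policy defined on the clusters of a state aggregation.

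\citeauthor{lehnert2018} state their bound for any policy and leave~\eqref{eq:eval} implicit.
It enters at the end of their proof, where the state-value error is bounded by the largest action-value error.
Some such convention is necessary: without one, the bound fails however $\bq_\phi^a$ is defined.

\begin{example}\label{ex:signed}
Let $\gamma>0$, $\mathcal S=\{-1,0,1\}$, $\mathcal A=\{-1,1\}$, and $\br^a(s)=sa$.
Every transition leads to $-1$ or $1$ with equal probability.
Take the single feature $\bPhi(s)=s$, with $\br_\phi^a=a$ and $\bP_\phi^a=0$.
Then $\bPhi\br_\phi^a=\br^a$, $\bF^a=\bF^\pibar=1$, and $\bP^a\bPhi=0$, so the reward error and the SF residual are both zero.
An optimal policy selects $a=s$ at $s=\pm1$ and has $\bq^a(0)=\gamma/(1-\gamma)$.
Yet $(\bPhi\bq_\phi^a)(0)=0$ for every choice of $\bq_\phi^a$.
\end{example}

\section{From Successor Features to Rewards}\label{sec:main}

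We begin with the exact case, which combines Theorem~1 and Proposition~1 of \citet{lehnert2018}.
A \emph{partition matrix} has as its columns the indicator vectors of nonempty clusters that partition $\mathcal S$.
It is a \emph{Model-Reduction} if, for each action, the expected reward and the distribution of the next cluster depend on a state only through its cluster \citep{givan2003}.

\begin{proposition}\label{prop:exact}
Let $\gamma>0$ and let $\bPhi$ be a partition matrix.
Let the $\bF^a$ be arbitrary $n\times n$ matrices, not assumed to satisfy~\eqref{eq:sf}, and let $\bF^\pibar$ be their $\pibar$-average.
If $\br^a=\bPhi\br_\phi^a$ and $\bE^a=0$ for all $a$, then $\bP^a\bPhi=\bPhi\bP_\phi^a$ for some stochastic matrices $\bP_\phi^a$, and $\bPhi$ is a Model-Reduction.
\end{proposition}

Appendix~\ref{app:proofs} proves this without the weighting functions of the original argument.
Nothing below depends on it.

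\subsection{Approximate Feature Models}

We now return to a real valued $\bPhi$ and state the main theorem.

\begin{theorem}[{\citealp[Theorem~2]{lehnert2018}}]\label{thm:main}
Suppose that a feature model satisfies
\begin{equation}
\norm{\bPhi\br_\phi^a-\br^a}\le\varepsilon_r\quad\text{and}\quad\norm{\bE^a}\le\varepsilon_\psi\quad\text{for all }a. \label{eq:errors}
\end{equation}
Let $\pi$ be any policy with action-values $\bq^a$ and feature values $\bq_\phi^a$, as in \eqref{eq:values} and~\eqref{eq:eval}. Then for all $a$,
\begin{equation}
\norm{\bPhi\bq_\phi^a-\bq^a}\le\frac{\varepsilon_r}{1-\gamma}+\frac{\varepsilon_\psi(1+\gamma)\norm{\br_\phi}}{(1-\gamma)^2}. \label{eq:bound}
\end{equation}
\end{theorem}

Intuitively, the SFs of $\pibar$ evaluate only one policy, but they do so for every reward, and every vector is the value of $\pibar$ for some reward.
For $\bv_\phi$ that reward is $\bw=\bv_\phi-\gamma\bP_\phi^\pibar\bv_\phi$.
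Multiplying the SF residual with $\bw$ turns~\eqref{eq:residual} into a Bellman equation for $\bPhi\bq_\phi^a$ with the true transitions $\bP^a$ and the rewards $\bPhi\br_\phi^a-\bE^a\bw$.
Only two reward functions remain to be compared.
The complete proof is given in Appendix~\ref{app:proofs}, where Remark~\ref{rem:scope} checks that it applies wherever the original proof does.

The SF residual matters only through $\bE^a\bw$, so a better estimate of $\bw$ improves the bound.

\begin{corollary}\label{cor:near}
In~\eqref{eq:bound}, the factor $1+\gamma$ can be replaced by $1-\gamma+\gamma\kappa$, where $\kappa=\norm{\bP_\phi^\mu-\bP_\phi^\pibar}\le2$.
\end{corollary}

The worst case $\kappa=2$ gives~\eqref{eq:bound}.
For $\mu=\pibar$ the bound is $(\varepsilon_r+\varepsilon_\psi\norm{\br_\phi})/(1-\gamma)$, which is linear in the horizon $1/(1-\gamma)$.
This is consistent with the grid world experiment of \citeauthor{lehnert2018}, in which $\pibar$ had the lowest value error.

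\section{Arbitrary Policies}\label{sec:all}

Example~\ref{ex:signed} rules out the bound~\eqref{eq:bound} for unrestricted policies.
The identity behind Theorem~\ref{thm:main} still holds for them, and it gives two replacements.

\begin{proposition}\label{prop:all}
Assume~\eqref{eq:errors}, let $B$ be the right side of~\eqref{eq:bound}, and let $\pi$ be any policy.
\begin{enumerate}
\item For every feature policy $\mu$, the values~\eqref{eq:values} satisfy
\[
\norm{\bPhi\bq_\phi^a-\bq^a}\le B+\frac{\gamma\norm{\bd}}{1-\gamma},\qquad\text{where}\quad\bd=\bPhi\bv_\phi-\sum_b\bPi^b\bPhi\bq_\phi^b.
\]
\item If $\bPhi$ has nonnegative entries, then for each pair $(s,a)$ there is a feature policy $\mu$, not depending on the rewards, with $|(\bPhi\bq_\phi^a-\bq^a)(s)|\le B$.
\end{enumerate}
\end{proposition}

In Example~\ref{ex:signed} with uniform $\mu$, we have $B=0$ and $\norm{\bd}=1$, so the first bound is attained.
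That example also shows that nonnegativity cannot be dropped from the second part.
Nor can the dependence of $\mu$ on the start be dropped.
To see this, merge two absorbing states in which action $a\in\{0,1\}$ pays $a$.
This is an exact Model-Reduction, but a policy that selects $0$ in one state and $1$ in the other gives them action-values that differ by $\gamma/(1-\gamma)$.

\section{Discussion}

The closest earlier argument is that of \citet{lehnert2018}.
It splits the value error into reward, transition, and next-state terms.
It then factors the SF residual and bounds the inverse of $\bF^\pibar$ in order to control $\norm{\bP^a\bPhi-\bPhi\bP_\phi^a}$, and finally solves a recursive inequality, as in the usual proof of the simulation lemma \citep{kearns2002,lobel2024}.
The later value bounds of \citet{lehnert2020} and \citet{malekzadeh2023} also work with a one-step transition error.
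Our proof keeps the geometric bound on $\bv_\phi$, and its factor $1+\gamma$ has the same origin, because $\bw=[\bF^\pibar]^{-1}\bv_\phi$.
It needs no splitting of the value error, no bound on the transition error, and no recursive inequality.
Avoiding the transition error is also what yields Corollary~\ref{cor:near}: that matrix norm is taken before $\bv_\phi$ is inserted, and so it hides the cancellation in $\bw$.

The ingredients are familiar.
That a value error is a discounted sum of Bellman residuals is folklore \citep[see][]{williams1993,buckman2021}, and \citet{parr2008} split the Bellman residual of a linear model into a reward error and a feature transition error.
Multiplying SFs with a reward vector to obtain values is the idea of \citet{dayan1993} and \citet{barreto2017}.
Up to sign, $\bw$ has the form of an expected potential-based shaping reward \citep{ng1999}.
What we add is the use of this vector to read the SF residual of one policy directly as a reward error for another.

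Example~\ref{ex:signed} reflects a known difficulty of combining expectation models with action-values \citep{kudashkina2021}.
The feature policy in the second part of Proposition~\ref{prop:all} adapts the classical construction of a stationary policy from discounted visitation frequencies \citep{puterman1994}.
\citet{mustakim2026} use such frequencies to weight state abstractions.

\section{Conclusion}

This paper proves the value error bound for approximate Model Features by showing that the predicted values are true values for a perturbed reward.
The same observation tightens the bound near the training policy and measures the additional error for policies that the features cannot express.

\appendix

\section{Proofs of the Stated Results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Suppose $\bF^\pibar\bx=0$.
Then $0=\bE^a\bx=\bPhi(\bx-\bF^a\bx)$, and $\bPhi$ is injective, so $\bF^a\bx=\bx$ for all $a$.
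Averaging gives $\bx=\bF^\pibar\bx=0$.
Hence $\bF^\pibar$ is invertible, and $\bE^a=0$ becomes $\bP^a\bPhi=\bPhi\bP_\phi^a$ with $\bP_\phi^a=(\bF^a-\bI)[\bF^\pibar]^{-1}/\gamma$.
If $s$ lies in cluster $i$, row $s$ of this equation says that the distribution of the next cluster is row $i$ of $\bP_\phi^a$.
Likewise $\br^a(s)=\br_\phi^a(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bw=\bv_\phi-\gamma\bP_\phi^\pibar\bv_\phi$.
The series in~\eqref{eq:sf} telescopes on $\bw$, so $\bF^\pibar\bw=\bv_\phi$ and $\bF^a\bw=\bw+\bq_\phi^a-\br_\phi^a$.
Multiplying~\eqref{eq:residual} with $\bw$ therefore gives
\begin{equation}
\bPhi\bq_\phi^a=\tilde\br^a+\gamma\bP^a\bPhi\bv_\phi,\qquad\text{where}\quad\tilde\br^a=\bPhi\br_\phi^a-\bE^a\bw. \label{eq:key}
\end{equation}
Equations \eqref{eq:key} and~\eqref{eq:eval} are the Bellman equations~\eqref{eq:bellman} of $\pi$ for the rewards $\tilde\br^a$.
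By~\eqref{eq:return},
\begin{equation}
\norm{\bPhi\bq_\phi^a-\bq^a}\le\frac{\max_b\norm{\tilde\br^b-\br^b}}{1-\gamma}\le\frac{\varepsilon_r+\varepsilon_\psi\norm{\bw}}{1-\gamma}, \label{eq:wbound}
\end{equation}
and by~\eqref{eq:values}, $\norm{\bw}\le(1+\gamma)\norm{\bv_\phi}\le(1+\gamma)\norm{\br_\phi}/(1-\gamma)$.
\end{proof}

\begin{remark}\label{rem:scope}
The feature policies enter this proof only through $\norm{\bP_\phi^\pibar}\le1$ and $\norm{\bv_\phi}\le\norm{\br_\phi}/(1-\gamma)$, both of which the original proof also uses.
In place of~\eqref{eq:eval}, the original proof uses its consequence $\norm{\bPhi\bv_\phi-\bv}\le e$, where $e=\max_a\norm{\bPhi\bq_\phi^a-\bq^a}$.
This consequence suffices here as well.
Subtracting $\bq^a=\br^a+\gamma\bP^a\bv$ from~\eqref{eq:key} gives $e\le\varepsilon_r+\varepsilon_\psi\norm{\bw}+\gamma e$, and hence the same bound.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
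Because $\bv_\phi=\br_\phi^\mu+\gamma\bP_\phi^\mu\bv_\phi$, we have $\bw=\br_\phi^\mu+\gamma(\bP_\phi^\mu-\bP_\phi^\pibar)\bv_\phi$.
Thus $\norm{\bw}\le(1-\gamma+\gamma\kappa)\norm{\br_\phi}/(1-\gamma)$, which we insert into~\eqref{eq:wbound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
The derivation of~\eqref{eq:key} did not use~\eqref{eq:eval}.
Substituting $\bPhi\bv_\phi=\sum_b\bPi^b\bPhi\bq_\phi^b+\bd$ into it shows that the vectors $\bPhi\bq_\phi^a$ are the action-values of $\pi$ for the rewards $\tilde\br^a+\gamma\bP^a\bd$.
By~\eqref{eq:return},
\[
(\bPhi\bq_\phi^a-\bq^a)(s)=\mathbb E_{s,a}\sum_{t\ge0}\gamma^t(\tilde\br^{a_t}-\br^{a_t})(s_t)+\mathbb E_{s,a}\sum_{t\ge1}\gamma^t\bd(s_t).
\]
In absolute value, the first term is at most $B$, as before, and the second is at most $\gamma\norm{\bd}/(1-\gamma)$.
This proves the first part.

For the second part, let
\[
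m(i,b)=\mathbb E_{s,a}\sum_{t\ge1}\gamma^t\,\bPhi(s_t,i)\,\pi(s_t,b)\ge0,\qquad m(i)=\sum_bm(i,b).
\]
Set $\mu(i,b)=m(i,b)/m(i)$, and let $\mu(i,\cdot)$ be uniform if $m(i)=0$.
Then the second term equals
\[
\sum_i\Big(m(i)\bv_\phi(i)-\sum_bm(i,b)\bq_\phi^b(i)\Big)=\sum_im(i)\Big(\bv_\phi(i)-\sum_b\mu(i,b)\bq_\phi^b(i)\Big)=0. \qedhere
\]
\end{proof}

\end{document}
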